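# An inexact gap function method with polylogarithmic complexity for quasimonotone equilibrium problems in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equilibrium problems on a compact convex subset of $\mathbb{R}^n$ when the subproblem defining the regularized gap function is solved only up to a fixed fraction $\rho>0$ of its optimal value. The bifunction is convex in its second argument, and the corresponding gradient is Lipschitz continuous and quasimonotone on the diagonal. Both ∇-monotonicity and pseudomonotonicity imply the latter property. For every fixed $n$ and every fixed $\rho$, however small, we find an $\varepsilon$-solution with $O(\log^n(1/\varepsilon))$ inexact evaluations and projections onto the feasible set. The method chooses the regularization parameter at each evaluation, and it is based on a topological construction. For $\rho<1$, no deterministic method improves the exponent $n$. If quasimonotonicity is replaced by the existence of a Minty solution, then for every $\rho<1$ deterministic methods need $\Omega(\varepsilon^{-1/3})$ evaluations already in $\mathbb{R}^3$.

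**Keywords:** Equilibrium problem, gap function, relative error, quasimonotonicity, oracle complexity.

**AMS Subject classification:** 90C33, 90C60, 65K15.

## 1 Introduction

Let $C\subseteq\mathbb{R}^n$ be nonempty, compact and convex. Let $f:\mathbb{R}^n\times\mathbb{R}^n\to\mathbb{R}$ be such that, for each $x\in C$, the function $f(x,\cdot)$ is convex, differentiable and zero at $x$. The associated *equilibrium problem* is

$$\text{find } x^*\in C \text{ s.t. } f(x^*,y)\ge 0,\qquad \forall\, y\in C. \tag{EP}$$

Variational inequalities and Nash games are among its special cases [3]. We call $x\in C$ an *$\varepsilon$-solution* if $f(x,y)\ge-\varepsilon$ for all $y\in C$.

Descent methods for (EP) [2, 12] work with the gap function

$$\varphi_\alpha(x)=\max_{y\in C}\{-f(x,y)-\alpha\|y-x\|^2\},\qquad \alpha>0. \tag{1}$$

Di Lorenzo, Passacantando and Sciandrone [6] showed that (1) need not be solved exactly. If the errors are summable and $f$ is strictly ∇-monotone, the cluster points of their nonmonotone line search method solve (EP). Their analysis gives no rate. This leaves open how crude the evaluations may be if an accurate solution is to be found with few of them.

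We consider evaluations of fixed relative accuracy $\rho\in(0,1]$. A *call* at $(x,\alpha)$, with $x\in C$, returns a point $y\in C$ and its value $q$, subject only to

$$q:=-f(x,y)-\alpha\|y-x\|^2\ \ge\ \rho\,\varphi_\alpha(x). \tag{2}$$

This is the criterion of [6] with tolerance $(1-\rho)\varphi_\alpha(x)$. The answers may be adversarial. A method knows $\rho$, chooses $x$ and $\alpha$, and may project onto $C$. It has no other access to $f$.

With exact data, cutting plane methods solve monotone variational inequalities in a number of steps logarithmic in $1/\varepsilon$ [11, 13]. For Lipschitz operators it is even enough that a Minty solution exists [1]. In convex minimization, such methods are known to tolerate absolute errors that decrease with $\varepsilon$ [10].

Condition (2) gives much less information. If $f(x,y)=\langle F(x),y-x\rangle$ and the constraints are inactive, it says that $g=2\alpha(x-y)$ satisfies

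$$\|g-F(x)\|\le\sqrt{1-\rho}\,\|F(x)\|.$$

For small $\rho$, the vector $g$ may be almost orthogonal to $F(x)$, so an answer excludes only a narrow cone instead of a half-space.

The methods we know for relative errors have bounds polynomial in $1/\varepsilon$ or in a condition number $\kappa$. The hybrid proximal scheme of [16] also requires an element of an enlargement of the operator. For strongly monotone equations, Vasin et al. [18] prove linear convergence of the extragradient method under relative errors of order $\kappa^{-1/2}$. Lower bounds for gradient methods with relative errors in high dimension are given in [17].

Our main result, Theorem 3.1, shows that in fixed dimension *every* fixed $\rho>0$ permits a polylogarithmic bound. If $\nabla_yf$ is Lipschitz continuous and $x\mapsto\nabla_yf(x,x)$ is quasimonotone, then $O(\log^n(1/\varepsilon))$ calls give an $\varepsilon$-solution. No strict monotonicity, potential function, Minty solution or further regularity of $C$ is assumed. We are not aware of a polylogarithmic bound for this class even with exact evaluations. The constant in our bound grows very quickly with $n$, so the method is not intended for practical computation.

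Like the simplicial methods that go back to Scarf [15], the method follows a topological obstruction to smaller and smaller scales. For general Lipschitz maps this costs a power of $1/\varepsilon$ [5, 8], although faster root finding is possible under coordinatewise monotonicity [9]. Our observation is that quasimonotonicity lets us carry out the construction in the space of *directions*. There, one fixed finite resolution serves all scales, and work done at one location can be reused at the others.

Section 2 gives the assumptions and tools. Section 3 presents the method and its analysis. Section 4 adds two lower bounds for deterministic methods with $\rho<1$: the exponent $n$ is exact, and the Minty condition cannot replace quasimonotonicity.

Constants in $O(\cdot)$ depend only on $n$ and $\rho$. We write $\mathbb B$ for the closed unit ball, $P$ for the projection onto $C$, and $N_C$ for the normal cone.

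## 2 Preliminary background

Let $F(x)=\nabla_yf(x,x)$. Our assumptions are the following.

**(A1)** $0\in C$, $\operatorname{diam}C\le1$, $\|F\|\le1$ on $C$, and $\nabla_yf$ is $1$-Lipschitz in each argument on $C\times C$.

**(A2)** $F$ is quasimonotone: for $x,y\in C$, if $\langle F(x),y-x\rangle>0$ then $\langle F(y),y-x\rangle\ge0$.

The constants in (A1) are a normalization. If the three bounds are $D$, $M$ and $L$, we translate $C$, divide the variables by $D$, and divide $f$ and $\varepsilon$ by $MD+LD^2$. Condition (2) is preserved after rescaling $\alpha$. Convexity and (A1) give

$$\langle F(x),y-x\rangle\le f(x,y)\le\langle F(x),y-x\rangle+\tfrac12\|y-x\|^2,\qquad x,y\in C. \tag{3}$$

The usual monotonicity conditions imply (A2). See [4] for a systematic comparison of them.

**Proposition 2.1.** *Assumption (A2) holds in each of the following cases.*

*(a) $f$ is continuously differentiable and ∇-monotone, that is, $\langle\nabla_xf(x,y)+\nabla_yf(x,y),y-x\rangle\ge0$ on $C\times C$.*

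*(b) For $x,y\in C$, $f(x,y)>0$ implies $f(y,x)\le0$. This includes monotone and pseudomonotone bifunctions.*

*Proof.* (a) Put $d=y-x$ and take $s\in(0,1)$. The function $t\mapsto f(x+td,x+(t+s)d)$ is nondecreasing on $[0,1-s]$, so $f(x,x+sd)\le f(y-sd,y)$. Dividing by $s$ and letting $s\to0$ gives $\langle F(x),d\rangle\le\langle F(y),d\rangle$.

(b) Apply the first inequality in (3) to $(x,y)$ and to $(y,x)$. □

Let $\mathcal G$ be the set of pairs $(p,a)$ with $\|a\|=1$ such that either

- $p\in C$ and $a$ is a positive multiple of an element of $F(p)+N_C(p)$, or
- $p\notin C$ and $a$ is a positive multiple of $p-P(p)$.

**Lemma 2.1.** *Assume (A2), and let $(p,a),(p',a')\in\mathcal G$.*

*(a) Let $y\in C$. If $p\notin C$, or if $p\in C$ and $\langle F(p),p-y\rangle\ge0$, then $\langle a,p-y\rangle\ge0$.*

*(b) If $\langle a,p'-p\rangle>0$, then $\langle a',p'-p\rangle\ge0$.*

*Proof.* Part (a) follows from the definition of the normal cone and from $\langle p-P(p),P(p)-y\rangle\ge0$.

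For (b), suppose first that $p\in C$. If $p'\notin C$, apply (a) to $(p',a')$. If $p'\in C$, the hypothesis gives $\langle F(p),p'-p\rangle>0$, and we use (A2) and then (a). If $p\notin C$, then $p'\notin C$ by (a), and the claim follows from the monotonicity of $I-P$. □

For $u\in\mathbb{R}^n$ and $r,c>0$ define

$$S(u,r,c)=\{v\in\mathbb B:\ \langle a,v\rangle\ge c\ \text{ for some }(p,a)\in\mathcal G\text{ with }\|p-u\|\le r\}.$$

We call such a pair a *witness* of $v$. Witnesses occur only in the analysis. Note that $0\notin S(u,r,c)$.

We also need linear chains with coefficients modulo 2 [7, Section 2.1].

- A *$k$-simplex* is an ordered tuple $[v_0,\dots,v_k]$ of points of $\mathbb B$, with repetitions allowed. Its faces are its subtuples. The empty tuple $[\,]$ is the only $(-1)$-simplex.
- A *$k$-chain* is a finite sum of $k$-simplices modulo 2. Its *support* is the union of the convex hulls of its simplices.
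- The boundary $\partial$ of a simplex is the sum of the tuples obtained by deleting one entry. A chain $Z$ is a *cycle* if $\partial Z=0$.

Concatenation of tuples extends to a bilinear product $*$, with $\partial(A*B)=\partial A*B+A*\partial B$. In particular,

$$\partial([w]*Z)=Z\quad\text{for every cycle } Z. \tag{4}$$

Barycentric subdivision $\mathrm{Sd}$ commutes with $\partial$ and does not enlarge supports. It multiplies the diameters of $k$-simplices by at most $k/(k+1)$. For every cycle $Z$ and every $N$ there is an explicit chain $E$ with

$$\partial E=Z+\mathrm{Sd}^NZ,\qquad \operatorname{supp}E\subseteq\operatorname{supp}Z; \tag{5}$$

see [7, proof of Proposition 2.21]. Finally, consider the $(n-1)$-cycle

$$Z^\circ=\sum[\pm e_1,\dots,\pm e_n],$$

where the sum runs over all choices of signs. It represents the nonzero reduced homology class of $\mathbb{R}^n\setminus\{0\}$. Hence it is not the boundary of a chain whose support avoids $0$.

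## 3 Inexact solution method

Assume (A1) and (A2), and let $\varepsilon\in(0,1/2]$. Set

$$c_0=\tfrac18\sqrt{\rho/n},\qquad c_{k+1}=c_k^2/16,\qquad \delta=c_n,\qquad T=1/\delta,\qquad \Lambda=3T+1.$$

Thus $2\delta\le c_k^2/8$ for $k\le n-1$. Fix a finite set $V\subset\mathbb B$ containing $\pm e_1,\dots,\pm e_n$, and a rounding map $\pi:\mathbb B\to V$ that fixes $V$ and satisfies $\|\pi(v)-v\|\le\delta$. None of these objects depends on $\varepsilon$. Applied to the entries of simplices, $\pi$ commutes with $\partial$, and every point of $\operatorname{supp}\pi(A)$ is within $\delta$ of $\operatorname{supp}A$.

The parameters that depend on $\varepsilon$ are

$$m=\Big\lceil\log_2\frac1{\rho\varepsilon^2}\Big\rceil,\qquad \zeta=\frac{\delta\rho\varepsilon^2}{16}\Big(\frac\rho4\Big)^m,\qquad \ell=\Big\lceil\log_2\frac1\zeta\Big\rceil .$$

We have $m\le\ell=O(\log(1/\varepsilon))$.

Every call will use $\alpha\ge1$. After each call we apply the following test.

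**Stopping test.** If $\alpha q<\rho\varepsilon^2/4$, stop the whole computation and output $x$.

All statements about what a routine returns are understood to hold unless this test stops the computation. Calls are made only through the two routines in the next proposition, which is proved in Section 3.1.

**Proposition 3.1.** *A point output by the stopping test is an $\varepsilon$-solution. Moreover, for $u\in\mathbb{R}^n$ and $r\in(0,2]$ there are routines with the following properties.*

*(a) $\mathrm{Dir}(u,r)$ uses at most one call and $2n$ projections. It returns $v\in V\cap S(u,r,c_0)$.*

*(b) $\mathrm{Apex}(u,r)$ uses at most $m+1$ calls and one projection. It returns $w\in V\cap S(u,r,c_0)$ such that $\langle a,w\rangle\ge-2\delta$ for every $(p,a)\in\mathcal G$ with $\|p-u\|\le\zeta r$.*

For $0\le k\le n-1$, call $(Z,u,r)$ *$k$-admissible* if $r\in(0,2]$ and $Z$ is a $k$-cycle with vertices in $V$ and support in $S(u,r,c_k)$. Two procedures act on such triples. The first replaces $Z$, up to a boundary, by cycles that are admissible at half the radius. The second uses the first to find a chain with boundary $Z$.

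**Procedure $\mathrm{Split}_k(Z,u,r)$**

0. Set $X(w)=u+Trw$ and $r_j=(2\Lambda)^{j-n}r/4$ for $0\le j\le k$. Let $N$ be the least integer with $2(n/(n+1))^N\le r_0/(Tr)$. Put $W=\mathrm{Sd}^N([0]*Z)$ and $\widetilde Z=\partial W=\mathrm{Sd}^NZ$.

1. Define $\psi$ once on each face of dimension at most $k$ of the simplices of $W$, in order of increasing dimension, and extend it linearly. Set $\psi([\,])=[\,]$ and $\psi([w])=[\mathrm{Dir}(X(w),r_0)]$. For $s=[w_0,\dots,w_j]$ with $1\le j\le k$, set
$$\psi(s)=\mathrm{Fill}_{j-1}\big(\psi(\partial s),X(w_0),2r_{j-1}\big).$$

2. Define
$$h([w_0,\dots,w_j])=\sum_{i=0}^j[w_0,\dots,w_i]*\psi([w_i,\dots,w_j]),\qquad h([\,])=0,$$
and set $H=\pi(E+h(\widetilde Z))$, with $E$ as in (5).

3. Return $H$ and, for each simplex $s=[w_0,\dots,w_{k+1}]$ of $W$, the pair $(Z_s,u_s)=(\psi(\partial s),X(w_0))$.

**Procedure $\mathrm{Fill}_k(Z,u,r)$**

Create an empty set $\mathcal K$ of $(k+1)$-simplices, private to this execution. Run $\mathrm{Visit}(Z,u,0)$, and return a sum of simplices of $\mathcal K$ whose boundary is $Z$. Here $\mathrm{Visit}(Z',u',d)$ consists of the following steps.

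1. If $Z'$ is the boundary of a sum of simplices of $\mathcal K$, return.

2. If $d=\ell$, compute $w=\mathrm{Apex}(u',r)$, insert the simplices of $[w]*Z'$ into $\mathcal K$, and return.

3. Otherwise run $\mathrm{Split}_k(Z',u',2^{-d}r)$ and insert the simplices of $H$ into $\mathcal K$. Then run $\mathrm{Visit}(Z_s,u_s,d+1)$ for the returned pairs, one after another.

The test in Step 1 of Visit is a linear system modulo 2 of bounded size.

**Filling Algorithm (FA).** Run $\mathrm{Fill}_{n-1}(Z^\circ,0,2)$.

The analysis rests on three lemmas. The last two are proved together by induction on $k$. By *cost* we mean the total number of calls, projections and arithmetic operations, including square roots and comparisons.

**Lemma 3.1.** *Let $v,w\in\mathbb B$, let $a,a'$ be unit vectors, and let $c\in(0,1]$. Suppose that*

$$\langle a,w\rangle\ge c,\qquad\langle a',v\rangle\ge c,\qquad\langle a',w\rangle\ge-c^2/8.$$

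*Then every point of the segment joining $w$ and $v$ has inner product at least $c^2/8$ with $a$ or with $a'$.*

*Proof.* Consider $(1-\lambda)w+\lambda v$. If $\lambda\le c/4$, its product with $a$ is at least $c-2\lambda\ge c/2$. Otherwise its product with $a'$ is at least $\lambda c-c^2/8\ge c^2/8$. □

**Lemma 3.2.** *Let $(Z,u,r)$ be $k$-admissible, and suppose that Lemma 3.3 holds for all indices smaller than $k$. Then $\mathrm{Split}_k(Z,u,r)$ has cost $O(\ell^k)$ and returns $O(1)$ pairs. Moreover:*

*(a) each $(Z_s,u_s,r/2)$ is $k$-admissible, and $\|u_s-u\|\le Tr$;*

*(b) $Z=\partial H+\sum_sZ_s$;*

*(c) $H$ has vertices in $V$ and support in $S(u,(T+1)r,c_{k+1})$.*

*Proof.* The cycle $Z$ has at most $|V|^{k+1}$ simplices, and $N$ depends only on $n$ and $\rho$. Hence $W$ has $O(1)$ simplices. The image under $X$ of each of them has diameter at most $r_0$.

We claim that, for every face $s=[w_0,\dots,w_j]$ with $0\le j\le k$, the chain $\psi(s)$ has vertices in $V$ and satisfies

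$$\partial\psi(s)=\psi(\partial s),\qquad\operatorname{supp}\psi(s)\subseteq S(X(w_0),r_j,c_j). \tag{6}$$

For $j=0$ this is Proposition 3.1(a). Suppose it holds in dimension $j-1$, where $1\le j\le k+1$. Then $\psi(\partial s)$ is a cycle. Since $r_{j-1}+r_0\le2r_{j-1}$, the triple

$$(\psi(\partial s),X(w_0),2r_{j-1})$$

is $(j-1)$-admissible. For $j\le k$, Lemma 3.3 now gives (6), because $2\Lambda r_{j-1}=r_j$. For $j=k+1$ we obtain (a), because $2r_k\le r/2$. The procedure makes $O(1)$ uses of Dir and of $\mathrm{Fill}_0,\dots,\mathrm{Fill}_{k-1}$, so its cost is $O(\ell^k)$.

For (b), expand $\partial h(s)$ using (6). In the $i$-th summand, the terms in which $w_i$ is deleted are

$$[w_0,\dots,w_{i-1}]*\psi([w_i,\dots,w_j])+[w_0,\dots,w_i]*\psi([w_{i+1},\dots,w_j]).$$

Their sum over $i$ telescopes to $\psi(s)+s$. The remaining terms add up to $h(\partial s)$. Since $\widetilde Z$ is a cycle, it follows that $\partial h(\widetilde Z)=\widetilde Z+\psi(\widetilde Z)$. Together with (5) and $\widetilde Z=\partial W$, this gives

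$$\partial\big(E+h(\widetilde Z)\big)=Z+\sum_sZ_s .$$

The right-hand side is fixed by $\pi$, which proves (b).

For (c), take a point of $\operatorname{supp}h(\widetilde Z)$. It lies on a segment joining a point $w$ of the convex hull of a simplex of $\widetilde Z$ to a point $v\in\operatorname{supp}\psi(s')$, where $s'$ is a face of that simplex.

Since $w\in\operatorname{supp}Z$, it has a witness $(p,a)$ with

$$\|p-u\|\le r,\qquad\langle a,w\rangle\ge c_k.$$

By (6), $v$ has a witness $(p',a')$ with

$$\|p'-X(w)\|\le r_k+r_0\le r,\qquad\langle a',v\rangle\ge c_k.$$

Thus $p'-p=Trw+e$ with $\|e\|\le2r$, and

$$\langle a,p'-p\rangle\ge(Tc_k-2)r>0.$$

Lemma 2.1(b) yields $\langle a',p'-p\rangle\ge0$. Therefore

$$\langle a',w\rangle\ge-2/T=-2\delta\ge-c_k^2/8 .$$

Both $p$ and $p'$ lie within $(T+1)r$ of $u$. By Lemma 3.1, the support of $h(\widetilde Z)$ lies in $S(u,(T+1)r,c_k^2/8)$. By (5), so does the support of $E$. Rounding loses at most $\delta$, and $c_k^2/8-\delta\ge c_{k+1}$. □

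**Lemma 3.3.** *Let $(Z,u,r)$ be $k$-admissible. Then $\mathrm{Fill}_k(Z,u,r)$ has cost $O(\ell^{k+1})$. It returns a chain with boundary $Z$, vertices in $V$, and support in $S(u,\Lambda r,c_{k+1})$.*

*Proof.* By induction, Lemma 3.2 is available for the index $k$. Part (a) of that lemma shows that, in every visit at depth $d$, the triple $(Z',u',2^{-d}r)$ is $k$-admissible and $\|u'-u\|\le2Tr$.

We first check that every simplex inserted into $\mathcal K$ has support in $S(u,\Lambda r,c_{k+1})$. For Step 3 this follows from Lemma 3.2(c). In Step 2 we have $2^{-\ell}r\le\zeta r$. By Proposition 3.1(b), each $v\in\operatorname{supp}Z'$ therefore has a witness $(p',a')$ with

$$\langle a',v\rangle\ge c_k,\qquad\langle a',w\rangle\ge-2\delta .$$

As $w\in S(u',r,c_0)$, Lemma 3.1 gives $\operatorname{supp}([w]*Z')\subseteq S(u',r,c_k^2/8)$, which suffices.

Next, when a visit returns, its cycle is the boundary of a sum of simplices of $\mathcal K$. This follows by downward induction on $d$, using (4) in Step 2 and Lemma 3.2(b) in Step 3. So the procedure returns a chain with the stated properties.

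It remains to bound the cost. Call a visit *active* if it does not return in Step 1. Its cycle is not a boundary in $\mathcal K$ when the visit begins, but it is one when the visit ends. Hence $\mathcal K$ grows strictly during every completed active visit.

Visits of equal depth occupy disjoint time intervals, and $\mathcal K$ never has more than $|V|^{k+2}$ elements. There are therefore at most $|V|^{k+2}+1$ active visits at each depth. The extra one accounts for a visit interrupted by the stopping test.

Consequently there are $O(\ell)$ executions of $\mathrm{Split}_k$, $O(\ell)$ visits in total, and $O(1)$ executions of Apex. Each execution of Apex costs $O(m)$. The total cost is $O(\ell\cdot\ell^k+m)=O(\ell^{k+1})$. □

**Theorem 3.1.** *Let $n\ge1$ and $\rho\in(0,1]$. There is a constant $K(n,\rho)$ such that, under (A1) and (A2), for every $\varepsilon\in(0,1/2]$ and all answers satisfying (2), Algorithm FA outputs an $\varepsilon$-solution of (EP) after at most*

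$$K(n,\rho)\,\log^n(1/\varepsilon)$$

*calls, projections and arithmetic operations.*

*Proof.* Let $w\in\operatorname{supp}Z^\circ$, so that $\|w\|\ge1/\sqrt n$. The point $p=2w/\|w\|$ is at distance at least $1$ from $C$. Let $a$ be the unit vector along $p-P(p)$. Since $0\in C$, we have $\langle a,p\rangle\ge\|p-P(p)\|\ge1$. Hence

$$\langle a,w\rangle\ge\frac1{2\sqrt n}\ge c_{n-1},$$

and $(Z^\circ,0,2)$ is $(n-1)$-admissible.

By Lemma 3.3, the computation ends at cost $O(\ell^n)$. It cannot end by returning a chain, because that chain would have boundary $Z^\circ$ and its support would avoid $0$. So it ends through the stopping test, and the output is an $\varepsilon$-solution. □

For fixed $n$, the quantities $1/\delta$ and $|V|$ and the number of simplices of $W$ can be bounded by powers of $2/\rho$. Thus $K(n,\rho)$ can be taken polynomial in $1/\rho$.

The same argument applies to equations, for every relative error below one.

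**Corollary 3.1.** *Fix $n$ and $\theta\in[0,1)$. Let $F:\mathbb{R}^n\to\mathbb{R}^n$ be $\mu$-strongly monotone and $L$-Lipschitz, with zero $x^*$ and $\|x^*\|\le R$, where $\mu,L,R$ are known. Suppose that an evaluation at $x$ returns $g$ with $\|g-F(x)\|\le\theta\|F(x)\|$. Then, for $\varepsilon\in(0,1/2]$, a point within $\varepsilon R$ of $x^*$ can be found with $O(\log^n(L/(\mu\varepsilon)))$ evaluations. The constant depends only on $n$ and $\theta$.*

*Proof.* Scale so that $L=R=1$, and put $\rho=1-\theta^2$. Let $\mathcal G$ consist of the pairs $(p,F(p)/\|F(p)\|)$ with $F(p)\neq0$. Lemma 2.1(b) holds by monotonicity.

Stop at $u$ when $\|g\|\le(1-\theta)\mu\varepsilon$, which implies $\|u-x^*\|\le\varepsilon$. Otherwise $v=g/\|g\|$ satisfies

$$\langle F(u),v\rangle\ge\sqrt\rho\,\|F(u)\|\ge2\zeta,\qquad\text{where now }\ \zeta=\sqrt\rho\,(1-\theta)\mu\varepsilon/4.$$

Hence $\langle F(p),v\rangle\ge0$ whenever $\|p-u\|\le2\zeta$, and $\pi(v)$ serves as the output of both Dir and Apex.

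For $w\in\operatorname{supp}Z^\circ$, the solution $p$ of $F(p)=\mu w$ satisfies $\|p\|\le2$ and provides a witness. The proof of Theorem 3.1 now applies. □

### 3.1 On the computation of the directions

*Proof of Proposition 3.1.* Suppose that $f(x,y)<-\varepsilon$ for some $y\in C$. Testing (1) at $x+t(y-x)$ with $t=\varepsilon/(2\alpha)$ gives $\varphi_\alpha(x)\ge\varepsilon^2/(4\alpha)$. By (2), the stopping test then fails. This proves the first assertion.

By (3), we also have $\varphi_\alpha(x)\le1/(4\alpha)$. So every call that does not stop the computation satisfies

$$\frac{\rho\varepsilon^2}4\le\alpha q\le\frac14,\qquad 0<q\le\langle F(x),x-y\rangle\le\|x-y\|. \tag{7}$$

In both routines we find a unit vector $v\in S(u,r,\sqrt\rho/4)$ and return $\pi(v)$. This vector lies in $S(u,r,c_0)$, because $\delta\le c_0\le\sqrt\rho/8$.

(a) Project the points $u\pm re_i$ onto $C$. If one of them, say $p$, lies outside $C$, let $v$ be the unit vector along $p-P(p)$.

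Otherwise $C$ contains the ball of radius $r/\sqrt n$ about $x=u$. Make a call with $\alpha=2\sqrt n/r$. The point $x-F(x)/(2\alpha+1)$ belongs to $C$, so (3) gives $\varphi_\alpha(x)\ge\|F(x)\|^2/(6\alpha)$. Therefore

$$\langle F(x),x-y\rangle\ge q+\alpha\|x-y\|^2\ge\sqrt{2\rho/3}\;\|F(x)\|\,\|x-y\|.$$

Take $v=(x-y)/\|x-y\|$, with witness $(x,F(x)/\|F(x)\|)$. Both are well defined by (7).

(b) Here we must also show that $\langle a,v\rangle\ge-\delta$ for every $(p,a)\in\mathcal G$ with $\|p-u\|\le\zeta r$. Put $x=P(u)$.

If $\|u-x\|>\zeta r$, let $v$ be the unit vector along $u-x$, with witness $(u,v)$. Each $p$ as above lies outside $C$. Since $I-P$ is nonexpansive, $\langle p-P(p),v\rangle>0$.

Suppose now that $\|u-x\|\le\zeta r$. Make calls at $x$ with

$$\alpha_j=\frac2r\Big(\frac4\rho\Big)^j,\qquad j=0,\dots,m,$$

and let $(y_j,q_j)$ be the answers. By (7) and the choice of $m$, some $j<m$ satisfies $\alpha_{j+1}q_{j+1}\le2\alpha_jq_j$. For this index write

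$$\alpha=\alpha_j,\quad\beta=\alpha_{j+1},\quad y=y_j,\quad q=q_j,\quad\sigma=\sqrt{2\alpha q},\quad v=\frac{x-y}{\|x-y\|}.$$

Let $\bar y$ be the exact maximizer defining $\varphi_\beta(x)$. Strong concavity of that problem and (2) give

$$\beta\|x-\bar y\|^2\le\varphi_\beta(x)\le q_{j+1}/\rho\le q/2 .$$

Using $\beta=4\alpha/\rho\ge4/\rho$ and $\varphi_\beta(x)\le1/(4\beta)$, we obtain

$$\beta\|x-\bar y\|\le\sigma/\sqrt\rho,\qquad\|x-\bar y\|\le\min\{\sigma/4,\ r/4\}. \tag{8}$$

Put $g_0=2\beta(x-\bar y)$. By optimality, $\nu=g_0-\nabla_yf(x,\bar y)$ lies in $N_C(\bar y)$. Convexity then gives $\langle g_0,\bar y-y\rangle\ge f(x,\bar y)-f(x,y)$. Hence

$$\begin{aligned}\langle g_0,x-y\rangle&\ge2\beta\|x-\bar y\|^2+f(x,\bar y)-f(x,y)\\&\ge q-\varphi_\beta(x)+\alpha\|x-y\|^2\\&\ge q/2+\alpha\|x-y\|^2\ \ge\ \sigma\|x-y\|.\end{aligned}$$

The vector $g=F(\bar y)+\nu$ satisfies $\|g-g_0\|\le\|x-\bar y\|$ by (A1). So (8) yields $\langle g,v\rangle\ge3\sigma/4$ and $\|g\|\le3\sigma/\sqrt\rho$. Since $\|\bar y-u\|\le r$, the pair $(\bar y,g/\|g\|)$ shows that $v\in S(u,r,\sqrt\rho/4)$.

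Finally, let $(p,a)\in\mathcal G$ with $\|p-u\|\le\zeta r$. By (7),

$$\|p-x\|\le2\zeta r=\frac{\delta\rho\varepsilon^2}{4\alpha_m}\le\delta q .$$

If $p\in C$, then (A1) gives $\langle F(p),p-y\rangle\ge q-2\|p-x\|\ge0$. Whether or not $p\in C$, Lemma 2.1(a) gives $\langle a,p-y\rangle\ge0$. Therefore

$$\langle a,x-y\rangle\ge-\delta q\ge-\delta\|x-y\|. \qquad\square$$

## 4 Lower bounds

Throughout this section $\rho<1$, and $\theta\in(0,1]$ is fixed so that $1/(1+4\theta)\ge\rho$. Methods are deterministic and may know $C$ completely. The examples have the form $f(x,y)=\langle F(x),y-x\rangle$, and we describe them before the normalization (A1). Both use the fact that an answer may ignore small components of $F$.

**Lemma 4.1.** *Let $C=C'\times C''$ with $\operatorname{diam}C''\le\Delta$, where $\Delta\ge1$. Write $x=(x',x'')$ and $F(x)=(F',F'')$. Suppose that a unit vector $e$ and a number $A>0$ satisfy*

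$$x'-e/2\in C',\qquad\langle F',e\rangle\ge A,\qquad\|F''\|\le2\theta A/\Delta .$$

*Then, for every $\alpha>0$, maximizing (1) over the first block with $y''=x''$ gives an answer satisfying (2).*

*Proof.* The problem separates, so $\varphi_\alpha(x)=\varphi'+\varphi''$, and the answer has value $\varphi'$. Moreover,

$$\varphi''\le\max_{0\le t\le1}(2\theta At-\alpha t^2)\le4\theta\max_{0\le t\le1}\Big(\frac{At}2-\frac{\alpha t^2}4\Big)\le4\theta\varphi'. \qquad\square$$

The first bound shows that the exponent in Theorem 3.1 is exact. Its proof uses a resisting oracle in the sense of [14].

**Theorem 4.1.** *Fix $n$ and $\rho<1$. A deterministic method that finds an $\varepsilon$-solution of every ∇-monotone problem satisfying (A1) needs $\Omega(\log^n(1/\varepsilon))$ calls in the worst case, as $\varepsilon\to0$.*

*Proof.* Let $C=[-1,1]^n$, $B=4n/\theta$, and let $J\ge2$ be an integer. Starting from $r_1=1$, define

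$$\lambda_i=\frac{r_i^2}{2nB^i3^J},\qquad\eta_i=\frac{\lambda_i}{2\cdot3^J},\qquad r_{i+1}=\frac{\eta_i}{4J}.$$

Let $\sigma(t)=\sin(\pi t/2)$ for $|t|\le1$, and $\sigma(t)=\operatorname{sign}t$ otherwise. Consider $C^1$ functions $b_i$ of $x_{<i}=(x_1,\dots,x_{i-1})$ such that

$$|b_i|\le\lambda_i/2,\qquad\|\nabla b_i\|\le\lambda_i/r_i\le1. \tag{9}$$

Set $u_i(x)=x_i-b_i(x_{<i})$ and $F_i(x)=x_i+B^i\sigma(u_i(x)/\eta_i)$. The inequality $t(t-t')\ge-t'^2/4$ gives

$$\langle\nabla F(x)d,d\rangle\ge\Big(1-\sum_i\frac{B^i\lambda_i^2}{2\eta_ir_i^2}\Big)\|d\|^2=\tfrac12\|d\|^2 .$$

So $f$ is ∇-monotone. The norm and the Lipschitz constant of $F$ on $C$ are $2^{O(J)}$.

If $|u_i(x)|\ge\eta_i$, then $e=\operatorname{sign}(u_i(x))e_i$ satisfies $x-e/2\in C$ and $\langle F(x),e\rangle\ge B^i/2$. In particular, $x$ is not a $\frac14$-solution. For the largest such $i$, Lemma 4.1 with $\Delta=2\sqrt n$ lets us answer by optimizing only the coordinates $i,\dots,n$. This answer depends on the instance only through the sign of $u_i(x)$ and the values $b_j(x_{<j})$, $j>i$. If there is no such $i$, we answer exactly.

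*Construction of the $b_i$.* Start with $b_i=0$ and empty lists $E_i\subset\mathbb{R}^i$. Two points of $E_i$ are *adjacent* if their projections onto the first $i-1$ coordinates are at distance at most $2r_i$. Let $\chi(z)=\max\{0,1-\|z\|^2\}^2$, so that $\|\nabla\chi\|\le2$. For a call at $x$, process $i=n,n-1,\dots,1$ as follows.

1. If no point of $E_i$ is within $\eta_i$ of $x_{\le i}$, insert $x_{\le i}$, and let $s$ be the size of its connected component. If $s\ge J$, declare the new point *open*. Otherwise declare it *closed*, and add $\pm\lambda_i3^{-s}\chi((\cdot-x_{<i})/r_i)$ to $b_i$. Choose the sign so that $|u_i(x)|$ increases by $\lambda_i3^{-s}$.

2. If $|u_i(x)|\ge\eta_i$, answer as above. Otherwise pass to the next index, or answer exactly if $i=1$.

Bumps that are nonzero at a common point have adjacent centers, and hence distinct values of $s$. This proves (9).

At a closed point with value $s$, later bumps change $u_i$ by at most $\lambda_i3^{-s}/2$. Thus $|u_i|\ge3\eta_i$ there at all later times. Within distance $\eta_i$ of that point, $u_i$ keeps its sign and $|u_i|\ge\eta_i$.

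No later closed point is adjacent to an open point, so $u_i$ never changes again within distance $\eta_i$ of an open point. All answers therefore remain valid for the final instance.

*Counting the calls.* A call passes index $i+1$ only if $x_{\le i+1}$ is within $\eta_{i+1}$ of an open point. So for each $z\in E_i$ there are $J$ points of $E_{i+1}$ whose first $i$ coordinates are within

$$\eta_{i+1}+2(J-1)r_{i+1}\le\eta_i/2$$

of $z$. Points of $E_i$ are more than $\eta_i$ apart, so $|E_{i+1}|\ge J|E_i|$.

Treat the output as one more call. If it is a $\frac14$-solution, it passes every index, so $|E_1|\ge J$ and $|E_n|\ge J^n$. The method has then made at least $J^n-1$ calls. After normalization, accuracy $\frac14$ becomes $2^{-O(J)}$, so we may take $J$ proportional to $\log(1/\varepsilon)$. □

A *Minty solution* is a point $x^*\in C$ with $\langle F(x),x-x^*\rangle\ge0$ for all $x\in C$. With exact values of a Lipschitz operator $F$, its existence suffices for polylogarithmic complexity [1]. The next theorem shows that this fails under (2). Thus Theorem 3.1 cannot follow merely from the fact that each answer excludes a region containing no Minty solution.

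We use the following result [8, 5]. Let $Q=[-\frac12,\frac12]^2$. There are absolute constants $M_0,c>0$ such that, for small $\tau$, a deterministic algorithm that finds $\xi\in Q$ with $\|\xi-\Phi(\xi)\|\le\tau$ for every $M_0$-Lipschitz map $\Phi:Q\to Q$ needs at least $c/\tau$ evaluations in the worst case.

**Theorem 4.2.** *Let $n=3$ and fix $\rho<1$. A deterministic method that finds an $\varepsilon$-solution of every variational inequality satisfying (A1) and having a Minty solution needs $\Omega(\varepsilon^{-1/3})$ calls in the worst case, as $\varepsilon\to0$.*

*Proof.* Let $C$ be the product of the unit disc and $[0,1]$, with points $x=(\xi,t)$. Take $\Phi$ as above, a small $\tau\le1/2$, and $t^*\in[0,1]$. With $P_Q$ the projection onto $Q$, define

$$\omega=\min\{\tau,\theta|t-t^*|\},\qquad G=\xi-\omega\,\Phi(P_Q(\xi/\omega)),$$

$$\nu=\theta\big(\min\{\|G\|,\omega\}+\tau\omega\big),\qquad F=\big(G,\ \nu\operatorname{sign}(t-t^*)\big),$$

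where $G=\xi$ if $\omega=0$.

The projection of $\xi$ onto $\omega Q$ is Lipschitz in $(\xi,\omega)$. The map $(z,\omega)\mapsto\omega\Phi(z/\omega)$ is Lipschitz on the cone $\{z\in\omega Q\}$, and $\nu$ vanishes at $t=t^*$. Hence $F$ is bounded and Lipschitz with absolute constants. The point $x^*=(0,t^*)$ is a Minty solution, since

$$\langle F(x),x-x^*\rangle\ge\|G\|^2-\omega\|G\|+\omega\min\{\|G\|,\omega\}\ge0 .$$

Suppose that $|t-t^*|\ge\tau/\theta$. Then $\omega=\tau$, and $G$ equals

$$G_0(\xi)=\xi-\tau\Phi(P_Q(\xi/\tau)),$$

which does not depend on $t^*$. Also $f(x,(\xi,t^*))\le-\tau^3$, so $x$ is not a $(\tau^3/2)$-solution.

If in addition $\|G_0(\xi)\|\ge\tau^2$, then $\nu\le2\theta\|G\|$. Since $\|\xi-G\|\le1/2$, Lemma 4.1 applies with $e=G/\|G\|$, $A=\|G\|$ and $\Delta=1$. The call may therefore be answered from $G_0(\xi)$ alone.

Now suppose that a method always finds a $(\tau^3/2)$-solution within $N$ calls, where

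$$N<c/\tau\qquad\text{and}\qquad2(N+1)\tau/\theta<1.$$

Run it for at most $N$ calls with answers computed from $G_0$. Each answer takes one evaluation of $\Phi$. If $\|G_0(\xi)\|<\tau^2$, then $P_Q(\xi/\tau)$ is a $\tau$-approximate fixed point of $\Phi$. By the quoted bound, there is a map $\Phi$ for which this happens at none of the calls.

For this $\Phi$, choose $t^*$ at distance at least $\tau/\theta$ from the last coordinates of all the calls and of the output. This is possible by the second condition on $N$. All answers then satisfy (2), yet the output is not a $(\tau^3/2)$-solution, a contradiction.

Thus $N=\Omega(1/\tau)$. Normalization changes the accuracy only by an absolute factor, and the claim follows. □
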